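# The Exact Error Rate of Two-Layer Importance Sampling for Online Quantification of Input Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input model of a stochastic simulation is learned from streaming data, a credible interval for the system performance must be refreshed with few simulation runs per observation. The two-layer importance sampling (TLIS) method of Liu and Zhou does this with $M$ parameter samples per time stage, $N$ runs per sample, and a window of $K$ reused stages. Its known error rate, essentially $(KM)^{-1/2}+(MN)^{-1/2}$, comes from an iterated limit in which $N\to\infty$ first, while $K$ and the time $t$ stay fixed. We let these parameters vary together. At a fixed time, we prove a central limit theorem for the total error that holds even with $N=1$. Over a long horizon, we show that TLIS with new runs at every stage has error of exact order
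$$\frac1{\sqrt{tKM}}+\frac1{\sqrt{KMN}}+\min\Big\{\frac{\sqrt t}{MN},\frac1{\sqrt{MN}}\Big\},$$
and we identify the constants. The last term is a bias, and it is negligible against the width of the credible interval exactly when $MN/t\to\infty$. Pooling the same runs over time removes this bias. The pooled method has error of order $(tMN)^{-1/2}$ even with one run per stage, and it is asymptotically minimax over bounded outputs, including the constant.

## 1 Introduction

A simulation model whose input distribution is fitted to finite data inherits the error of that fit. A Bayesian analyst reports this input uncertainty through posterior quantiles of the expected system performance. With streaming data, these quantiles change at every observation, and repeating a full nested simulation each time is too expensive.

Liu and Zhou (2019) proposed TLIS for this problem. Its outer layer reweights the parameter samples of the last $K$ stages. Its inner layer shares the $MN$ runs of one stage among the $M$ parameter samples of that stage. They prove consistency, a central limit theorem at rate $(KM)^{-1/2}$ for the outer layer alone, and an inner error of order $o((NM^\beta)^{-1/2})$ for every $\beta<1$. These results fix $t$ and $K$ and send $N$ to infinity before $M$, so that simulation noise cannot reorder the samples. They therefore do not describe a long data stream with a small $N$.

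Related work treats a fixed outer distribution or a single batch of data. For ordinary nested simulation, the quantile bias of order $1/N$ is well known (Gordy and Juneja, 2010; Zhu et al., 2015). Likelihood ratios are used to share inner runs by Feng and Song (2019, 2020), Zhang et al. (2022) and He et al. (2024). Two of these results are closest to ours. Feng and Song (2020) obtain the quantile rate $O_P(M^{-1/2})+O_P(N^{-1/2})$ for an optimized design, where $N$ is a target effective sample size. Zhang et al. (2022) prove central limit theorems for expectation-type functionals, including exceedance probabilities, when the inner sample is independent of the scenarios. Neither has a shrinking posterior or a growing number of stages. In the batch setting it is also known that simulation noise widens percentile intervals (Barton et al., 2018) and can force the budget to outgrow the data size (Lam and Qian, 2018).

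Our contributions are as follows.

1. At a fixed time, we prove a central limit theorem for the total error of TLIS with no growth condition on $N$ (Theorem 1).
2. For $t\to\infty$, we find the exact order of the error in $(t,K,M,N)$, together with its bias and normal fluctuation (Theorem 2). This is our main result. The window may be proportional to $t$. We also show that a fixed budget per stage is in general not enough even for consistency.
3. We prove that a pooled version of TLIS, which uses the same runs, has a finite-sample bound at every time and is asymptotically minimax (Theorems 3 and 4).

## 2 Problem Setting

The input has density $p(\cdot|\theta)$ with $\theta\in\Theta\subset\mathbb R^s$. The data $\xi_1,\xi_2,\dots$ are i.i.d. from $p(\cdot|\theta^c)$, and $\pi_t$ is the posterior after $t$ observations. One simulation run evaluates a function $h$ at one input. The system performance is $H(\theta)=\mathbb E_\theta h(\xi)$. For a fixed $\alpha\in(0,1)$, the target is
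$$q_t=\inf\{y:G_t(y)\ge\alpha\},\qquad G_t(y)=\pi_t(H(\theta)\le y).$$
The same formula, with $\inf\emptyset=\infty$, defines the $\alpha$-quantile of any nondecreasing function.

We write $\Phi$ and $\phi$ for the standard normal c.d.f. and density, and $z_\alpha=\Phi^{-1}(\alpha)$. A random sequence has *exact order* $a_t$ if it is $O_P(a_t)$ and no subsequence is $o_P(a_t)$.

## 3 Algorithms

### 3.1 Two-Layer Importance Sampling

At stage $\tau$, TLIS draws $\theta_\tau^1,\dots,\theta_\tau^M$ i.i.d. from $\pi_\tau$. The version TLIS-2 then simulates $N$ independent inputs $\xi_\tau^{l,j}\sim p(\cdot|\theta_\tau^l)$ for each $l$. Its budget per stage is $n=MN$, and its inner estimator is
$$\hat H_\tau(\theta)=\frac1n\sum_{l=1}^M\sum_{j=1}^N h(\xi_\tau^{l,j})\frac{p(\xi_\tau^{l,j}|\theta)}{p(\xi_\tau^{l,j}|\theta_\tau^l)}.$$
The version TLIS-1 simulates only at stage $0$ and sets $\hat H_\tau=\hat H_0$. Given the data, draws made at different stages are independent.

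For $1\le K\le t$, let $\mathcal W=\{t-K+1,\dots,t\}$ and $w_\tau=\pi_t/\pi_\tau$. Both versions return the $\alpha$-quantile $\hat q_t$ of
$$\hat G_t(y)=\frac1{KM}\sum_{\tau\in\mathcal W}\sum_{i=1}^M w_\tau(\theta_\tau^i)\,\mathbf 1\{\hat H_\tau(\theta_\tau^i)\le y\}.\tag{1}$$
Replacing $\hat H_\tau$ by $H$ gives the noise-free versions $\hat G_t^\circ$ and $\hat q_t^\circ$. We put $\epsilon_\tau=\hat H_\tau-H$.

### 3.2 Pooled Two-Layer Importance Sampling

*Pooled TLIS* makes the same runs as TLIS-2 but replaces every $\hat H_\tau$ in (1) by
$$\bar H_t=\frac1t\sum_{\tau=1}^t\hat H_\tau .$$
We call the resulting quantile $\bar q_t$. Averaging likelihood ratio estimators over past experiments is the green simulation idea of Feng and Staum (2017). Our contribution is its analysis for a moving posterior quantile.

Evaluating $\bar H_t$ requires all past runs. The *linearized* variant avoids this by using the score function estimator (Rubinstein and Shapiro, 1993):
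$$\bar H_t^{\rm lin}(\theta)=\frac1{tn}\sum_{\tau=1}^t\sum_{l,j}h(\xi_\tau^{l,j})\Big[1+(\theta-\theta_\tau^l)^\top\nabla_\theta\log p(\xi_\tau^{l,j}|\theta_\tau^l)\Big].$$
This function is affine in $\theta$, so it is stored as $s+1$ running sums.

## 4 Convergence Analysis

Like Liu and Zhou, we work with an exponential family $p(\xi|\theta)=\kappa(\xi)\exp(\theta^\top T(\xi)-A(\theta))$ and the uniform prior on $\Theta$. Let $\mathcal D$ be the interior of the convex set $\{\theta:\int(1+h^2)\kappa e^{\theta^\top T}d\xi<\infty\}$. The following assumption is always in force.

**Assumption 1.** $\Theta$ is compact, $\theta^c$ is an interior point, $\{2\theta-\theta':\theta,\theta'\in\Theta\}\subset\mathcal D$, and $\nabla^2A$ is positive definite on $\mathcal D$.

Liu and Zhou assume a bounded $T$ and a square-integrable $h$, which gives $\mathcal D=\mathbb R^s$. We do not need $T$ to be bounded.

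Let $\Theta^*$ be the convex hull of $\Theta$, and choose $\lambda>0$ with $\nabla^2A\succeq\lambda I$ on $\Theta^*$. Put $\|f\|=\sup_{\Theta^*}(|f|+|\nabla f|)$. When $t$ varies, we fix $\gamma\in(0,1)$ and impose the window condition
$$t-K+1\ge\gamma t.\tag{W}$$

### 4.1 Exponential Families of Distributions

Let $S_\tau=\sum_{i\le\tau}(T(\xi_i)-\nabla A(\theta^c))$ and $\mathcal E_t(R)=\{\max_{\tau\le t}|S_\tau|\le R\sqrt t\}$. Doob's inequality gives
$$\mathbb P(\mathcal E_t(R)^c)\le \operatorname{tr}\nabla^2A(\theta^c)/R^2.\tag{2}$$
Positive constants $c,C$ may depend on the model, $h$, $\alpha$, $\gamma$ and $R$, but never on $t,K,M,N$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *Assume (W), condition on data in $\mathcal E_t(R)$, and put $u=\sqrt t(\theta-\theta^c)$. For $\tau\in\mathcal W$, the density $\rho_\tau$ of $u$ under $\pi_\tau$ and the weight $w_\tau$ satisfy*
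$$\rho_\tau(u)\le Ce^{-c|u|^2},\qquad w_\tau\le Ce^{2R|u|},\qquad \mathbb E_{\pi_\tau}w_\tau^4\le C.$$
*The largest $|u|^2$ among any $k$ prescribed samples from the window has mean at most $C\log(2k)$.*

Liu and Zhou bound the weights for fixed $K$ and suggest that $K$ cannot grow as fast as $t$. By Lemma 1 it can, provided an initial fraction of the stages is dropped. Barreto and Hooten (2025) study the limiting effective sample size in this proportional regime.

Let $V(\theta,\theta')$ be the variance of $h(\xi)p(\xi|\theta)/p(\xi|\theta')$ under $\xi\sim p(\cdot|\theta')$.

**Lemma 2.** *Given the data and all parameter samples,*
$$\mathbb E\|\epsilon_\tau\|^2\le C/n,\qquad \mathbb E\|\bar H_t-H\|^2\le C/(tn).$$
*The function $V$ is Lipschitz on $\Theta^*\times\Theta^*$, and the variables defining it have uniformly integrable squares. These statements are uniform over $|h|\le1$.*

We will often use the following *shift principle*. If each performance value in (1) is moved by an amount in $[a,b]$ and the weights are unchanged, then a finite quantile also moves by an amount in $[a,b]$. In particular, $|\hat q_t-\hat q_t^\circ|\le\max_{\tau\in\mathcal W}\|\epsilon_\tau\|$ whenever $\hat q_t^\circ$ is finite. For fixed $K$, Lemma 2 thus gives the inner rate of Liu and Zhou at the excluded endpoint $\beta=1$, with no iterated limit.

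**Lemma 3.** *Suppose $\Theta$ is convex and $|\nabla H|\le L$ on $\Theta$, with $L>0$. For all $t\ge1$, all data and all $r>0$,*
$$G_t(q_t+r)\ge\Phi\big(z_\alpha+r\sqrt{\lambda t}/L\big),\qquad G_t(q_t-r)\le\Phi\big(z_\alpha-r\sqrt{\lambda t}/L\big).$$

Hence $G_t'(q_t)\ge\phi(z_\alpha)\sqrt{\lambda t}/L$ whenever the derivative exists. For convex $\Theta$, this supplies the density lower bound that Liu and Zhou left unverified for general exponential families.

### 4.2 Convergence Results at a Fixed Time Stage

Here $t$, $K$ and the data are fixed. We need the law of $\theta$ given $H(\theta)=q_t$ to be well defined.

**Assumption 2.** There are $g>0$ and a probability measure $\nu$ on $\Theta$ such that, for every continuous $\psi$, the function $y\mapsto\int\psi\,\mathbf 1\{H\le y\}\,d\pi_t$ has derivative $g\int\psi\,d\nu$ at $q_t$.

Then $g=G_t'(q_t)$, and $\nu$ is carried by $\{H=q_t\}$. The assumption holds for almost every $\alpha$ unless $H$ is constant. Indeed, $H$ is analytic, so $G_t$ is absolutely continuous. Lebesgue's differentiation theorem, applied to a countable dense set of functions $\psi$, gives the assumption at $G_t$-almost every point.

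With $\bar p(\xi)=\int p(\xi|\theta)\,\nu(d\theta)$, define
$$\omega_t^2=\frac1K\sum_{\tau\in\mathcal W}\operatorname{Var}_{\pi_\tau}\big(w_\tau\mathbf 1\{H\le q_t\}\big),\qquad v_\tau=\iint\frac{h(\xi)^2\bar p(\xi)^2}{p(\xi|\theta)}\,d\xi\,\pi_\tau(d\theta)-q_t^2 .$$

**Theorem 1.** *Let Assumption 2 hold. Let $M\to\infty$ and $N\to N_0\in\{1,2,\dots,\infty\}$ at any relative speed. Then*
$$\sqrt{KM}\,(\hat q_t-q_t)\Rightarrow\mathcal N\Big(0,\ \frac{\omega_t^2}{g^2}+\frac v{N_0}\Big),$$
*where $v=K^{-1}\sum_{\tau\in\mathcal W}v_\tau$ for TLIS-2 and $v=Kv_0$ for TLIS-1.*

The proof is in Appendix B. The first variance term is the outer variance of Liu and Zhou, who follow Glynn (1996). The second shows that the inner layer of TLIS-2 contributes $(KMN)^{-1/2}$ to the total error, a factor $\sqrt K$ less than their rate.

### 4.3 Asymptotic Convergence Rates over a Long Horizon

Now let $t\to\infty$. The integers $K,M,N$ are deterministic and may depend on $t$. For a given $t$, all stages use the same $M$ and $N$. Probabilities include the randomness of the data.

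**Assumption 3.** $\nabla H(\theta^c)\ne0$, and $\mathbb E_\theta|h(\xi)|^3<\infty$ for $\theta$ near $\theta^c$.

Define the input variance and the simulation variance by
$$\sigma_I^2=\nabla H(\theta^c)^\top[\nabla^2A(\theta^c)]^{-1}\nabla H(\theta^c),\qquad\sigma_S^2=\operatorname{Var}_{\theta^c}h(\xi).$$
Both are positive under Assumption 3. Put
$$b_t=z_\alpha\left(\sqrt{\frac{\sigma_I^2}t+\frac{\sigma_S^2}{MN}}-\frac{\sigma_I}{\sqrt t}\right),\qquad\sigma_t^2=\frac{\sigma_I^2\,\omega_t^2}{\phi(z_\alpha)^2\,tKM}+\frac{\sigma_S^2}{KMN}.$$

**Theorem 2.** *Consider TLIS-2 under Assumption 3 and (W), with $\alpha\ne1/2$ and $\log(MN)=o(t)$.*

*(a) If $MN\to\infty$ and $KM\to\infty$, then $\hat q_t-q_t$ has exact order*
$$\frac1{\sqrt{tKM}}+\frac1{\sqrt{KMN}}+\min\Big\{\frac{\sqrt t}{MN},\frac1{\sqrt{MN}}\Big\}.\tag{3}$$

*(b) If, in addition to the conditions in (a), $K\to\infty$ or $MN/t\to\infty$, then*
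$$\hat q_t-q_t=b_t+\sigma_tZ_t+o_P(|b_t|+\sigma_t),\qquad Z_t\Rightarrow\mathcal N(0,1).$$

*(c) Let $M,N$ be fixed and $K\to\infty$. Suppose the average of $MN$ independent outputs under $\theta^c$ has a unique $\alpha$-quantile $q^*$. Then $\hat q_t\to q^*$ and $q_t\to H(\theta^c)$ in probability.*

*Proof sketch.* On the scale of the posterior, $\epsilon_\tau$ is almost constant in $\theta$. Each stage therefore contributes a randomly translated copy of $G_t$. Averaging over stages reduces the first-order effect of these translations by $\sqrt K$. It also convolves $G_t$ with their distribution, and this produces $b_t$. A difficulty is that $\hat H_\tau$ is evaluated at the very samples that generated its runs. We handle the mean of a stage by a change of measure and a nonuniform Berry–Esseen bound. We handle its fluctuation by enclosing it between two values of a one-dimensional empirical process. The full proof is in Appendix C.

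**Remark.**

- The credible interval has width of order $t^{-1/2}$. Under the conditions of (a), the error is $o_P(t^{-1/2})$ if and only if $MN/t\to\infty$, whatever the window.
- When $N\le t\le MN$, enlarging $K$ improves the order of the error until $K$ is of order $MN/t$, and no further.
- For $K\to\infty$, the reported interval is too wide by the asymptotic factor $\big(1+t\sigma_S^2/(MN\sigma_I^2)\big)^{1/2}$.

### 4.4 Optimality of the Pooled Algorithm

Pooling gives all stages the same inner error, so the convolution disappears. The next two theorems need neither Assumption 2 nor Assumption 3. They are proved in Appendix D.

**Theorem 3.** *Suppose $\Theta$ is convex and (W) holds.*

*(a) For every $\eta>0$ there is $C_\eta$ such that, for all $t,K,M,N$ with $KM\ge C_\eta$,*
$$\mathbb P\Big(|\bar q_t-q_t|>\frac{C_\eta}{\sqrt{tKM}}+\frac{C_\eta}{\sqrt{tMN}}\Big)\le\eta .$$
*The same holds for TLIS-1 with $\sqrt{MN}$ in place of $\sqrt{tMN}$.*

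*(b) If $t\to\infty$, $K/N\to\infty$ and $\log M=o(t)$, then*
$$\sqrt{tMN}\,(\bar q_t-q_t)\Rightarrow\mathcal N(0,\sigma_S^2).$$
*The linearized variant has the same limit if also $MN\log^2t=o(t)$.*

Part (b) allows $M=N=1$, with $K$ growing arbitrarily slowly. By part (a), an error $o_P(t^{-1/2})$ needs only $KM\to\infty$ and $MN\to\infty$, where TLIS-2 needs $MN/t\to\infty$.

**Theorem 4.** *Suppose the input distribution has no atoms. Consider all procedures $\tilde q$ that know the model and the data and evaluate $h$ at no more than $\Gamma$ points, which may be chosen adaptively and at random. For every $x>0$,*
$$\liminf_{\Gamma\to\infty}\ \inf_{t,\tilde q}\ \sup_{|h|\le1}\mathbb P\big(\sqrt\Gamma\,|\tilde q-q_t|>x\big)\ge2\Phi(-x).$$
*Under the conditions of Theorem 3(b), pooled TLIS attains this bound with $\Gamma=tMN$:*
$$\lim_{t\to\infty}\ \sup_{|h|\le1}\mathbb P\big(\sqrt\Gamma\,|\bar q_t-q_t|>x\big)=2\Phi(-x).$$

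The lower bound adapts the random-integrand method of Bakhvalov (1959). See Mathé (1995) for sharp constants in Monte Carlo integration.

## 5 The News Vendor Example

We evaluate the constants in closed form for the example of Liu and Zhou. Demand is exponential with true rate $1$, and $h(\xi)=1.5\min\{0.5,\xi\}-0.5$. Here $T$ is unbounded, but Assumptions 1 and 3 hold with, for instance, $\Theta=[0.7,1.3]$. Direct integration gives $\sigma_I^2\approx0.0183$ and $\sigma_S^2\approx0.0576$.

The widening factor of TLIS-2 is therefore about $(1+3.14\,t/(MN))^{1/2}$. Keeping it below $1.1$ takes about $15t$ runs per stage. For $t=200$, $(M,N)=(30,10)$ and $\alpha\in\{0.05,0.95\}$, the factor is $1.76$ and $b_t^2\approx1.4\times10^{-4}$.

Table 1 of Liu and Zhou reports mean squared errors of $1.3\times10^{-4}$ and $2.5\times10^{-4}$ at these values. This suggests that the bias accounts for much of the error they observed. The comparison is only indicative, since our formula is asymptotic and their experiment uses a Gamma prior.

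## 6 Conclusions

We replaced the iterated-limit analysis of TLIS by a joint one and found the exact order of the error of TLIS-2. Its random error is smaller than the earlier rate indicates. However, it also has a bias that becomes as large as the credible interval once the number of observations is comparable to the budget per stage. Pooling the inner layer removes this bias and is asymptotically minimax.

Theorem 2 does not cover the median, a vanishing $\nabla H(\theta^c)$, windows reaching back to stages of order $o(t)$, or budgets exponential in $t$.

## Appendix A Proof of the Properties of Exponential Families

### A.1 Proof of Lemma 1

Let $D(\theta)=A(\theta)-A(\theta^c)-\nabla A(\theta^c)^\top(\theta-\theta^c)$, so that $\lambda|u|^2/2\le tD(\theta)\le C|u|^2$ on $\Theta$. We have
$$\rho_\tau(u)\propto\exp\big(u^\top S_\tau/\sqrt t-\tau D(\theta)\big)\mathbf 1\{\theta\in\Theta\}.\tag{4}$$
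Since $\gamma\le\tau/t\le1$, the exponent lies between $-R|u|-C|u|^2$ and $R|u|-\gamma\lambda|u|^2/2$. The range of $u$ contains a fixed ball around $0$, so the normalizing constant lies in $[c,C]$. This proves the bound on $\rho_\tau$. Also,
$$w_\tau\le C\exp\big(u^\top(S_t-S_\tau)/\sqrt t-(t-\tau)D(\theta)\big)\le Ce^{2R|u|}.$$
The fourth moment bound follows by integration. The last claim follows from $\mathbb Ee^{c|u|^2/2}\le C$ and Jensen's inequality. ∎

### A.2 Proof of Lemma 2

Since $\mathcal D$ is convex, it contains the compact set $2\Theta^*-\Theta^*$. Choose a bounded, open, convex $U\supset\Theta^*$ such that $\bar U$ and $2\bar U-\Theta^*$ lie in $\mathcal D$.

For a multi-index $k$, we have $\partial_\theta^kp(\xi|\theta)=p(\xi|\theta)P_k$, where $P_k$ is a polynomial in $T(\xi)$ with coefficients bounded on $U$. For $\theta\in U$ and $\theta'\in\Theta^*$,
$$\mathbb E_{\theta'}\Big(h(\xi)\frac{\partial_\theta^kp(\xi|\theta)}{p(\xi|\theta')}\Big)^2=e^{A(\theta')-2A(\theta)}\int h^2P_k^2\,\kappa\,e^{(2\theta-\theta')^\top T}d\xi\le C_k,\tag{5}$$
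because a Laplace transform is smooth in the interior of its domain. The variable being squared has mean $\partial^kH(\theta)$. Conditional independence of the runs gives $\mathbb E|\partial^k\epsilon_\tau(\theta)|^2\le C_k/n$.

Now integrate over $U$ and apply the Sobolev inequality
$$\|f\|^2\le C\sum_{|k|\le s+2}\int_U|\partial^kf|^2 .$$
This proves the first bound. The second is the same argument with $tn$ runs.

The case $k=0$ of (5) shows that $V$ is smooth, hence Lipschitz. Choose finitely many $\vartheta_j\in\mathcal D$ whose convex hull contains $2\Theta^*-\Theta^*$. The integrand in (5) for $k=0$ is then dominated by $h^2\kappa\sum_je^{\vartheta_j^\top T}$, and the variable itself is at most $C|h|e^{C|T|}$ in absolute value. Dominated convergence gives uniform integrability. If $|h|\le1$, replace $|h|$ by $1$ in all these bounds. ∎

### A.3 Proof of Lemma 3

We use the Gaussian isoperimetric inequality for strongly log-concave measures (Bakry and Ledoux, 1996; for convex supports it also follows from Caffarelli, 2000). Suppose a probability measure $\mu$ has density $e^{-W}$ on a convex set, with $\nabla^2W\succeq kI$. Then the $r$-neighborhood of a Borel set $E$ has measure at least $\Phi(\Phi^{-1}(\mu(E))+r\sqrt k)$.

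This applies to $\pi_t$ with $k=\lambda t$. The set $\{H\le q_t\}$ has measure at least $\alpha$, and its $(r/L)$-neighborhood in $\Theta$ lies in $\{H\le q_t+r\}$. This gives the first bound.

Likewise, $\pi_t(H\ge q_t)\ge1-\alpha$ gives $\pi_t(H<q_t-r')\le\Phi(z_\alpha-r'\sqrt{\lambda t}/L)$. Letting $r'\uparrow r$ gives the second bound. ∎

## Appendix B Proof of Theorem 1

### B.1 Two Standard Lemmas

**Lemma 4.** *Let $(W_i,X_i)$ be i.i.d. pairs of real random variables, and let*
$$\mathbb G(y)=M^{-1/2}\sum_{i\le M}\big(W_i\mathbf 1\{X_i\le y\}-\mathbb EW_1\mathbf 1\{X_1\le y\}\big).$$
*Then $\mathbb E\sup_y|\mathbb G(y)|^k\le C\,\mathbb E|W_1|^k$ for $k=2,4$, and*
$$\mathbb E\sup_{|y-y_0|\le\eta}|\mathbb G(y)-\mathbb G(y_0)|^2\le C\,\mathbb E\big[W_1^2\mathbf 1\{|X_1-y_0|\le\eta\}\big].$$

*Proof.* Symmetrize with random signs, condition on the pairs, and order them by $X_i$. The supremum is at most the largest absolute partial sum. By the inequalities of Doob and Khintchine, its $k$th moment is at most $C(M^{-1}\sum W_i^2)^{k/2}$. Jensen's inequality gives the first claim. For the second, apply the first to $W_i\mathbf 1\{|X_i-y_0|\le\eta\}$. ∎

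The next lemma is the inversion argument of Ghosh (1971).

**Lemma 5.** *Let $F_k$ be random nondecreasing functions with $\alpha$-quantiles $\hat y_k$. Let $y_k$, $r_k>0$ and $f>0$ be deterministic, and let $W_k=O_P(r_k)$. Suppose that, for every fixed $a\in\mathbb R$,*
$$F_k(y_k+ar_k)=\alpha+far_k+W_k+o_P(r_k).$$
*Then $\hat y_k=y_k-W_k/f+o_P(r_k)$.*

*Proof.* Monotonicity and a finite grid make the expansion uniform over bounded $a$. We may therefore evaluate it at the tight random points $a=-W_k/(fr_k)\pm\eta$. With probability tending to one, $F_k$ exceeds $\alpha$ at the upper point and is below $\alpha$ at the lower point. ∎

### B.2 Proof of the Theorem

Put $r=M^{-1/2}$ and $\nu(f)=\int f\,d\nu$. By Lemma 2, $\|\epsilon_\tau\|=O_P(r)$. Fix $\eta>0$. Take a continuous partition of unity $\psi_1,\dots,\psi_J$ on $\Theta$, with $\psi_j$ supported within distance $\eta$ of a point $c_j\in\Theta$. Let
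$$F_{\tau j}(y)=\frac1M\sum_i(w_\tau\psi_j)(\theta_\tau^i)\,\mathbf 1\{H(\theta_\tau^i)\le y\}.$$

By Assumption 2, the mean of $F_{\tau j}$ has derivative $g\nu(\psi_j)$ at $q_t$. The weights are bounded, and $G_t$ is continuous at $q_t$. Lemma 4 therefore gives, for any random $y=q_t+O_P(r)$,
$$F_{\tau j}(y)=F_{\tau j}(q_t)+g\nu(\psi_j)(y-q_t)+o_P(r).$$

The average over $i$ of the stage-$\tau$ terms in (1) lies between the two values
$$\sum_jF_{\tau j}\big(y-\epsilon_\tau(c_j)\pm\eta\|\epsilon_\tau\|\big).$$
Moreover, $|\sum_j\nu(\psi_j)\epsilon_\tau(c_j)-\nu(\epsilon_\tau)|\le\eta\|\epsilon_\tau\|$. Hence, for fixed $a$,
$$\Big|\hat G_t(q_t+ar)-\hat G_t^\circ(q_t)-gar+\frac gK\sum_{\tau\in\mathcal W}\nu(\epsilon_\tau)\Big|\le2g\eta\max_{\tau\in\mathcal W}\|\epsilon_\tau\|+o_P(r).$$
Since $\eta$ is arbitrary, the left side is $o_P(r)$. Lemma 5 yields
$$\hat q_t-q_t=\frac{\alpha-\hat G_t^\circ(q_t)}g+\frac1K\sum_{\tau\in\mathcal W}\nu(\epsilon_\tau)+o_P(r).$$

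The first term is centered, with variance $\omega_t^2/(g^2KM)$. The variable $\nu(\epsilon_\tau)$ is the average of $h(\xi)\bar p(\xi)/p(\xi|\theta^l)-q_t$ over $MN$ runs, where $\theta^l$ is the parameter that generated $\xi$. These summands are independent and centered given the parameter samples. So the second term is uncorrelated with the first and has variance $v/(KMN)$, which is finite by Lemma 2.

If $N_0=\infty$, the second term is $o_P(r)$. Otherwise $N$ is eventually constant. The blocks consisting of one parameter sample and its runs are then i.i.d. within each of finitely many independent stages. In both cases the classical central limit theorem completes the proof. ∎

## Appendix C Proof of Theorem 2

We condition on an arbitrary deterministic sequence of data sets, the $t$th of which lies in $\mathcal E_t(R)$. A limit that holds along every such sequence holds uniformly on $\mathcal E_t(R)$. By (2), it then holds unconditionally on letting $R\to\infty$. Passing to subsequences, we may assume $S_t/\sqrt t\to\zeta$. All estimates below are uniform in $\tau\in\mathcal W$.

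### C.1 Local Coordinates

Define
$$X(\theta)=\sqrt t\,(H(\theta)-H(\theta^c)),\qquad e_\tau=\sqrt t\,\epsilon_\tau,\qquad\delta=\sigma_S\sqrt{t/n},$$
$$Y_\tau(y)=\frac1M\sum_iw_\tau(\theta_\tau^i)\,\mathbf 1\{X(\theta_\tau^i)+e_\tau(\theta_\tau^i)\le y\},\qquad\bar Y=\frac1K\sum_{\tau\in\mathcal W}Y_\tau .$$
The quantile of $\bar Y$ is $\hat y_t=\sqrt t(\hat q_t-H(\theta^c))$. The quantile of $\tilde G(y)=\pi_t(X\le y)$ is $y_t=\sqrt t(q_t-H(\theta^c))$. Since $H$ is analytic and not constant, its level sets are null, and $\tilde G(y_t)=\alpha$. The condition $\log n=o(t)$ gives $Me^{-ct}=o(\min\{1,\delta^2\})$.

Rotate coordinates so that $\nabla H(\theta^c)$ points along the first axis. Use the coordinates $x=X(\theta)$ and $x'=(u_2,\dots,u_s)$, omitting $x'$ if $s=1$. By the inverse function theorem, they map a fixed small neighborhood $B\subset\Theta$ of $\theta^c$ bijectively onto a cube $(-r_0\sqrt t,r_0\sqrt t)^s$. On this cube, $|u|\asymp|x|+|x'|$. The first derivatives of $u$ are bounded there, and its second and third derivatives are $O(t^{-1/2})$.

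By Lemma 2 and Assumption 3, we can take $B$ so small that $V\ge\sigma_S^2/2$ on $B\times B$ and the variables defining $V$ have bounded third absolute moments there. By Lemma 1, $\pi_\tau(B^c)\le Ce^{-ct}$.

Let $f_t(x,x')=\rho_t(u)\,|\det\partial u/\partial(x,x')|$ on the cube, and $f_t=0$ elsewhere. By (4), $\log\rho_t$ has gradient at most $C(1+|u|)$ and a bounded Hessian. Hence, on the cube,
$$|\partial_x^jf_t(x,x')|\le Ce^{-c(x^2+|x'|^2)},\qquad j=0,1,2.\tag{6}$$

Also by (4), $\rho_t$ and its gradient converge pointwise to those of the normal density with covariance $\Sigma=[\nabla^2A(\theta^c)]^{-1}$ and mean $\Sigma\zeta$. Put $m=\nabla H(\theta^c)^\top\Sigma\zeta$ and $f_t(x)=\int f_t(x,x')\,dx'$. By (6) and dominated convergence, $f_t(\cdot)$ converges to the $\mathcal N(m,\sigma_I^2)$ density in $L^1$. It also converges locally uniformly, together with its derivative. Finally, $\tilde G(y)=\int_{-\infty}^yf_t+O(e^{-ct})$ uniformly in $y$. It follows that
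$$y_t\to m+z_\alpha\sigma_I,\qquad f_t(y_t)\to f_*:=\frac{\phi(z_\alpha)}{\sigma_I},\qquad f_t'(y_t)\to-\frac{z_\alpha f_*}{\sigma_I}.\tag{7}$$

We record two more bounds. Let $\Delta_\tau=\|\epsilon_\tau\|\max_i|u_\tau^i|$. Lemmas 1 and 2 give
$$\max_i|e_\tau(\theta_\tau^i)-e_\tau(\theta^c)|\le\Delta_\tau,\qquad\mathbb E\Delta_\tau^2\le\frac{C\log(2M)}n=o(\delta^2).\tag{8}$$
The stages are independent and $\mathbb EY_\tau(y)^2\le\mathbb E_{\pi_\tau}w_\tau^2$, so
$$\operatorname{Var}\bar Y(y)\le C/K.\tag{9}$$

In Sections C.2–C.4 we assume $n\to\infty$ and $KM\to\infty$.

### C.2 The Normal Term

Define $Z_t$ by
$$\sigma_tZ_t=\frac{\alpha-\hat G_t^\circ(q_t)}{f_*\sqrt t}+\frac1K\sum_{\tau\in\mathcal W}\epsilon_\tau(\theta^c).\tag{10}$$
Let $E=\{H\le q_t\}$. The Cauchy–Schwarz inequality gives $\alpha^2\le\pi_\tau(E)\,\mathbb E_{\pi_\tau}[w_\tau^2\mathbf 1_E]$ and $(1-\alpha)^2\le C\pi_\tau(E^c)$. Hence $\operatorname{Var}_{\pi_\tau}(w_\tau\mathbf 1_E)\ge\alpha^2\pi_\tau(E^c)\ge c$, and
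$$c\le\omega_t^2\le C.\tag{11}$$

By (11), Lemma 1 and Lyapunov's theorem, $\sqrt{KM}(\alpha-\hat G_t^\circ(q_t))/\omega_t\Rightarrow\mathcal N(0,1)$. This variable depends only on the parameter samples.

Given those samples, the last term of (10) is an average of $Kn$ independent centered variables. Their average variance is $(KM)^{-1}\sum_{\tau,l}V(\theta^c,\theta_\tau^l)$, which tends to $\sigma_S^2$ in probability. By Lemma 2 and Lindeberg's theorem, the conditional law of $\sqrt{Kn}$ times this term tends in probability to $\mathcal N(0,\sigma_S^2)$. The two standardized terms are therefore asymptotically independent normals, and $Z_t\Rightarrow\mathcal N(0,1)$.

### C.3 The Mean of One Stage

**Lemma 6.** *Uniformly in $y$,*
$$\mathbb EY_\tau(y)=\Phi\Big(\frac{y-m}{\sqrt{\sigma_I^2+\delta^2}}\Big)+o(1).\tag{12}$$
*If $\delta\to0$, then uniformly for bounded $y$,*
$$\mathbb EY_\tau(y)=\tilde G(y)+\frac{\delta^2}2f_t'(y)+o(\delta^2).\tag{13}$$

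*Proof.* By exchangeability and a change of measure,
$$\mathbb EY_\tau(y)=\mathbb P\big(X(\theta^1)+e_\tau(\theta^1)\le y\big),\tag{14}$$
where now $\theta^1\sim\pi_t$, while $\theta^2,\dots,\theta^M\sim\pi_\tau$. Each parameter still generates its own runs. Requiring all $M$ parameters to lie in $B$ changes (14) by $O(Me^{-ct})$.

Condition on such parameters, and let $\theta^1$ have coordinates $(x,x')$. Then $e_\tau(\theta^1)$ is a sum of $n$ independent centered variables, with total variance
$$d(x,x')^2=\frac t{nM}\sum_{l=1}^MV(\theta^1,\theta^l)\asymp\delta^2 .$$
Put $\bar u=M^{-1}\sum_{l\ge2}|u^l|$. Since $V$ is Lipschitz, on the cube we have
$$\Big|\frac{d(x,x')^2}{\delta^2}-1\Big|\le\frac{C(|x|+|x'|+\bar u)}{\sqrt t},\qquad|d(x,x')-d(y,x')|\le\frac{C\delta|x-y|}{\sqrt t}.\tag{15}$$

The inequality of Bikelis (1966) states that independent centered variables $U_k$ with total variance $d^2$ satisfy
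$$\Big|\mathbb P\Big(\sum_kU_k\le zd\Big)-\Phi(z)\Big|\le\frac{C\sum_k\mathbb E|U_k|^3}{d^3(1+|z|)^3}.$$
In our case the right side is at most $Cn^{-1/2}(1+|z|)^{-3}$. Take $z=(y-x)/d(x,x')$ and integrate using (6). This gives
$$\mathbb EY_\tau(y)=\mathbb E'\iint f_t(x,x')\,\Phi\Big(\frac{y-x}{d(x,x')}\Big)dx\,dx'+O\Big(\frac{\min\{1,\delta\}}{\sqrt n}+Me^{-ct}\Big).\tag{16}$$
Here $\mathbb E'$ averages over $\theta^2,\dots,\theta^M$ conditioned to lie in $B$, and $\mathbb E'\bar u\le C$.

For $d\asymp\delta$ we have $\sup_z|\Phi(z/d)-\Phi(z/\delta)|\le C|d/\delta-1|$. By (15), replacing $d$ by $\delta$ in (16) costs $O(t^{-1/2})$. The $L^1$ convergence of $f_t(\cdot)$ then gives (12).

Now let $\delta\to0$ and let $y$ be bounded. The error term in (16) is $o(\delta^2)$, because $\delta/\sqrt n=\delta^2/(\sigma_S\sqrt t)$. Put $d_0=d(y,x')$. By (15),
$$\Big|\Phi\Big(\frac{y-x}{d(x,x')}\Big)-\Phi\Big(\frac{y-x}{d_0}\Big)\Big|\le\frac{C(x-y)^2}{\delta\sqrt t}\,e^{-c(x-y)^2/\delta^2}.$$
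So replacing $d$ by $d_0$ in (16) costs $O(\delta^2/\sqrt t)$. With $k(z)=\Phi(-z)-\mathbf 1\{z\le0\}$, we obtain
$$\mathbb EY_\tau(y)-\tilde G(y)=\mathbb E'\iint f_t(x,x')\,k\Big(\frac{x-y}{d_0}\Big)dx\,dx'+o(\delta^2).$$

By (6),
$$f_t(x,x')=f_t(y,x')+(x-y)\,\partial_xf_t(y,x')+O\big((x-y)^2e^{-c|x'|^2}\big).$$
This remains true for $x$ outside the cube, since $|x-y|\ge1$ there for large $t$. The function $k$ is odd away from $0$, has Gaussian tails, and satisfies $\int zk(z)\,dz=1/2$. The integral over $x$ therefore equals
$$\tfrac12d_0^2\,\partial_xf_t(y,x')+O\big(\delta^3e^{-c|x'|^2}\big).$$
Integrate over $x'$ and use (15) to replace $d_0^2$ by $\delta^2$, at a cost of $O(\delta^2/\sqrt t)$. This proves (13). ∎

### C.4 The Fluctuation of One Stage

Let $F_\tau$ be $Y_\tau$ with $e_\tau$ replaced by $0$. Define the centered variable
$$L_\tau=F_\tau(y_t)-\alpha-f_*e_\tau(\theta^c).$$

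**Lemma 7.** *If $\delta\to0$ and $y$ is deterministic with $y-y_t\to0$, then*
$$\mathbb E\big(Y_\tau(y)-\tilde G(y)-L_\tau\big)^2=o(M^{-1}+\delta^2).$$

*Proof.* Write $e=e_\tau(\theta^c)$ and $y^\pm=y-e\pm\Delta_\tau$. By (8), $F_\tau(y^-)\le Y_\tau(y)\le F_\tau(y^+)$. It therefore suffices to treat $F_\tau(y^\pm)$. With $\mathbb G=\sqrt M(F_\tau-\tilde G)$,
$$F_\tau(y^\pm)-\tilde G(y)-L_\tau=\frac{\mathbb G(y^\pm)-\mathbb G(y_t)}{\sqrt M}+\big[\tilde G(y^\pm)-\tilde G(y)+f_*e\big].\tag{17}$$

For any $\eta>0$, Lemmas 1 and 4 and the Cauchy–Schwarz inequality give
$$\mathbb E\big(\mathbb G(y^\pm)-\mathbb G(y_t)\big)^2\le C\,\pi_t(|X-y_t|\le\eta)^{1/2}+C\,\mathbb P(|y^\pm-y_t|>\eta)^{1/2}.$$
The first term is at most $C(\eta+e^{-ct})^{1/2}$, and the second tends to zero. So the first term of (17) has mean square $o(1/M)$.

Let $\chi(z)=\min\{|z|,z^2\}$. By (6) and (7), for all real $z$,
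$$|\tilde G(y+z)-\tilde G(y)-f_*z|\le o(1)|z|+C\chi(z)+Ce^{-ct}.\tag{18}$$
Since $\chi$ is Lipschitz, the bracket in (17) is at most $o(1)|e|+C\chi(e)+C\Delta_\tau+Ce^{-ct}$ in absolute value. By Lemma 2 and (8), it remains to show that $\mathbb E\chi(e)^2=o(\delta^2)$.

When all parameters of the stage lie in $B$, use $\chi(e)^2\le|e|^3$. Rosenthal's inequality bounds the conditional third moment by $C\delta^3$. Otherwise use $\chi(e)^2\le e^2$ and the conditional bound of Lemma 2. Together,
$$\mathbb E\chi(e)^2\le C\delta^3+C\delta^2Me^{-ct}=o(\delta^2).\qquad∎$$

### C.5 Completion of the Proof

*Part (b).* By passing to subsequences, it suffices to treat two cases.

First suppose $\delta\to0$. Put $r_t=\delta^2+(KM)^{-1/2}+\delta K^{-1/2}$, which tends to zero, and $\bar L=K^{-1}\sum_\tau L_\tau=O_P(r_t)$. Fix $a$ and let $y=y_t+ar_t$. By Lemma 7 and independence of the stages,
$$\operatorname{Var}(\bar Y(y)-\bar L)=o\big((M^{-1}+\delta^2)/K\big)=o(r_t^2).$$
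The mean of $\bar Y(y)-\bar L$ is given by (13). Using (7) and (18), we get
$$\bar Y(y_t+ar_t)=\alpha+f_*ar_t-\frac{z_\alpha f_*\delta^2}{2\sigma_I}+\bar L+o_P(r_t).$$
Lemma 5 now yields
$$\hat y_t-y_t=\frac{z_\alpha\delta^2}{2\sigma_I}-\frac{\bar L}{f_*}+o_P(r_t).$$
The first term equals $\sqrt t\,b_t(1+o(1))$. By (10), $-\bar L/f_*=\sqrt t\,\sigma_tZ_t$. By (11) and $z_\alpha\ne0$, we have $r_t\asymp\sqrt t(|b_t|+\sigma_t)$. Dividing by $\sqrt t$ proves the expansion.

Next suppose $\delta$ is bounded away from zero and $K\to\infty$. By (9) and (12),
$$\bar Y\Big(m+a\sqrt{\sigma_I^2+\delta^2}\Big)\to\Phi(a)$$
in probability for each $a$. Thus $\hat y_t=m+(z_\alpha+o_P(1))\sqrt{\sigma_I^2+\delta^2}$, and (7) gives $\hat y_t-y_t=\sqrt t\,b_t+o_P(\delta)$. In this case $\sqrt t|b_t|\asymp\delta$ and $\sigma_t=o(|b_t|)$, so the expansion again holds.

*Part (a).* By (11), $|b_t|+\sigma_t$ is comparable to (3) on $\mathcal E_t(R)$. Where (b) applies, this gives the upper bound. Also, $|b_t+\sigma_tZ_t|\ge|b_t|+\sigma_t$ whenever $Z_t\operatorname{sign}(b_t)\ge1$. That event has limiting probability $\Phi(-1)$, which gives the lower bound.

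The remaining subsequences may be taken to have constant $K$ and $n=O(t)$. Then (3) is of order $n^{-1/2}$. The function $\hat G_t^\circ$ has mean $G_t$ and variance at most $C/(KM)$, so the normal limit of $\tilde G$ gives $\hat q_t^\circ-q_t=o_P(t^{-1/2})$. By (8) and the shift principle,
$$\min_{\tau\in\mathcal W}\epsilon_\tau(\theta^c)-o_P(n^{-1/2})\le\hat q_t-q_t\le\max_{\tau\in\mathcal W}\epsilon_\tau(\theta^c)+o_P(n^{-1/2}).$$
As in Section C.2, the $K$ variables $\sqrt n\,\epsilon_\tau(\theta^c)$ converge to independent $\mathcal N(0,\sigma_S^2)$ variables. They are tight, and all of them exceed $\sigma_S$ with limiting probability $\Phi(-1)^K>0$. Hence the exact order is $n^{-1/2}$.

*Part (c).* The identity (14) holds for every $M$ and $N$. All $M$ parameters in it tend to $\theta^c$ in probability. By Scheffé's lemma, the joint law of the $n$ inputs converges in total variation to that of $n$ independent draws under $\theta^c$. The likelihood ratios tend to one in probability.

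Hence $\mathbb E\hat G_t(y)$ converges to the c.d.f. of the average of $n$ outputs under $\theta^c$ at each of its continuity points. By (9), so does $\hat G_t(y)$, in probability. Uniqueness of the quantile gives $\hat q_t\to q^*$, and (7) gives $q_t\to H(\theta^c)$. ∎

## Appendix D Proof of the Results for the Pooled Algorithm

### D.1 Proof of Theorem 3

*Part (a).* Choose $R$ so that the bound in (2) is at most $\eta/3$, and condition on data in $\mathcal E_t(R)$. For $0<x\le\sqrt{KM}$ and $r=x/\sqrt{tKM}$, Lemma 3 gives
$$G_t(q_t+r)\ge\alpha+\frac{cx}{\sqrt{KM}},\qquad G_t(q_t-r)\le\alpha-\frac{cx}{\sqrt{KM}}.$$
By Lemma 1, $\hat G_t^\circ(y)$ has mean $G_t(y)$ and variance at most $C/(KM)$. Chebyshev's inequality gives
$$\mathbb P\big(|\hat q_t^\circ-q_t|>x/\sqrt{tKM}\big)\le C/x^2.\tag{19}$$

Let $\bar\epsilon=\bar H_t-H$. When $\hat q_t^\circ$ is finite, the shift principle gives $|\bar q_t-\hat q_t^\circ|\le\|\bar\epsilon\|$. By Lemma 2, this exceeds $x/\sqrt{tn}$ with probability at most $C/x^2$. Take $x$ large and $C_\eta=x^2$. For TLIS-1, use $\epsilon_0$ in place of $\bar\epsilon$.

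*Part (b).* Since $K/N\to\infty$, (19) gives $\hat q_t^\circ-q_t=o_P((tn)^{-1/2})$. By Lemma 1,
$$D_t:=\max_{\tau\in\mathcal W,\,i}|\theta_\tau^i-\theta^c|=O_P\Big(\sqrt{\log(2KM)/t}\Big)=o_P(1).$$
The shift principle gives $|\bar q_t-\hat q_t^\circ-\bar\epsilon(\theta^c)|\le\|\bar\epsilon\|D_t$. Therefore
$$\bar q_t-q_t=\bar\epsilon(\theta^c)+o_P\big((tn)^{-1/2}\big).\tag{20}$$

Apply the divergence theorem to the vector field $(\theta-\theta^c)\pi_\tau(\theta)$ on $\Theta$. The boundary term is nonnegative by convexity, so
$$\lambda\tau\,\mathbb E_{\pi_\tau}|\theta-\theta^c|^2\le s+|S_\tau|\,\mathbb E_{\pi_\tau}|\theta-\theta^c|.$$
This implies $\mathbb E_{\pi_\tau}|\theta-\theta^c|^2\le2s/(\lambda\tau)+|S_\tau|^2/(\lambda\tau)^2$. Averaging over the data and over the stages gives
$$\mathbb E\Big[\frac1{tM}\sum_{\tau=1}^t\sum_l|\theta_\tau^l-\theta^c|^2\Big]\le\frac{C\log(2t)}t.\tag{21}$$

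Given the parameter samples, $\sqrt{tn}\,\bar\epsilon(\theta^c)$ has variance $(tM)^{-1}\sum_{\tau,l}V(\theta^c,\theta_\tau^l)$. By (21), this tends to $\sigma_S^2$ in probability. Lemma 2 and Lindeberg's theorem, together with (20), prove the limit.

For the linearized variant, a summand has conditional mean $H(\theta_\tau^l)+\nabla H(\theta_\tau^l)^\top(\theta-\theta_\tau^l)$. By Taylor's theorem and (21), the conditional mean of $\bar H_t^{\rm lin}$ differs from $H$ at the window samples by at most
$$CD_t^2+O_P(t^{-1}\log t)=O_P(t^{-1}\log t)=o_P\big((tn)^{-1/2}\big).$$
The centered part of $\bar H_t^{\rm lin}$ is affine, and its gradient is $O_P((tn)^{-1/2})$ by (5). So (20) holds with this centered part in place of $\bar\epsilon$. At $\theta^c$, its summands have variance $\sigma_S^2+O(|\theta_\tau^l-\theta^c|)$. Their squares are uniformly integrable, by the domination argument of Section A.2 with an extra factor $1+|T|^2$. Lindeberg's theorem applies as before. ∎

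### D.2 Proof of Theorem 4

Fix $\Gamma$, $t$ and a procedure, and let $p^*$ be its worst-case error probability. Split the input space into $J$ cells $E_1,\dots,E_J$, each of probability $1/J$ under $\theta^c$. Let $h$ be constant on each cell, with independent values $\pm1$ of mean $\mu\in[-1,1]$.

Then $H(\theta)$ has mean $\mu$. By the Cauchy–Schwarz inequality and (5), its variance is at most
$$\sum_j\mathbb P_\theta(E_j)^2\le\max_j\mathbb P_\theta(E_j)\le CJ^{-1/2}.$$
The functions $H$ arising from $|h|\le1$ share a Lipschitz constant. A finite net of $\Theta$ therefore shows that $\sup_\Theta|H-\mu|\to0$ in probability as $J\to\infty$, uniformly in $\mu$. This supremum bounds $|q_t-\mu|$.

The procedure can be run from $\Gamma$ independent signs of mean $\mu$, by revealing the next sign whenever it enters a new cell. The data carry no information about $\mu$. Its output is thus a randomized estimator of $\mu$ based on $\Gamma$ signs. Letting $J\to\infty$ gives, for every $\eta>0$,
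$$p^*\ge\inf_{\hat\mu}\sup_\mu\mathbb P_\mu\big(\sqrt\Gamma\,|\hat\mu-\mu|>x+\eta\big).$$
The right side depends on neither $t$ nor the procedure.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a model that is differentiable in quadratic mean with Fisher information $\mathcal I>0$, the limiting minimax risk for a bowl-shaped loss $\ell$ of the normalized error is at least $\int\ell\,d\mathcal N(0,\mathcal I^{-1})$. The sign model has $\mathcal I=1$ at $\mu=0$, and auxiliary randomness does not change this. The lower limit of the right side is therefore at least $2\Phi(-x-\eta)$. Letting $\eta\downarrow0$ proves the lower bound.

For attainment, note that all estimates for $\bar q_t$ in Section D.1, including Lindeberg's condition, are uniform over $|h|\le1$. Any sequence of such functions has a subsequence along which $\sigma_S\to\sigma\le1$. Along it, $\sqrt\Gamma(\bar q_t-q_t)\Rightarrow\mathcal N(0,\sigma^2)$. The upper limit of the worst-case probability is thus at most $2\Phi(-x)$, which matches the lower bound. ∎
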